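# APPROXIMATE WEIGHTED METRIC NEARNESS IS EQUIVALENT TO ALL PAIRS SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted metric nearness problem asks for the metric closest to a table of dissimilarities among $n$ points, where every entry has its own weight and may be missing. The decrease-only case is known to be the all pairs shortest paths (APSP) problem. This paper shows that, up to approximation, so is the general case. Assume that all data are polynomially bounded integers and that APSP can be solved in time $O(n^\gamma)$. For fixed $\delta>0$ and rational $p\ge1$, we give a randomized algorithm that runs in time $O(n^{\gamma+\delta}\varepsilon^{-O(1)})$ and finds a metric whose weighted $\ell_p$ error is at most $1+\varepsilon$ times the optimum, with no additive term. Conversely, APSP reduces to polylogarithmically many such approximations, so the two problems have the same randomized time exponent. Recent APSP algorithms give the unconditional bound $O(n^{2.997}\varepsilon^{-O(1)})$. The algorithm also handles asymmetric data, box constraints, and convex piecewise linear losses with few pieces. It rests on a decomposition of a capacitated graph into small blocks that preserves path lengths exactly.

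**Key words.** metric nearness, missing data, all pairs shortest paths, min-plus product, multicommodity flow, fine-grained complexity

**AMS subject classifications.** 05C12, 05C21, 05C85, 68Q25, 68W25, 90C35

## 1. Introduction

Measured distances are seldom equally trustworthy. Some come from a precise instrument, some are rough guesses, and some were never measured. When such a table violates the triangle inequality, a sensible repair changes the doubtful entries readily, spares the reliable ones, and fills the gaps at no charge. This is the *weighted metric nearness problem*.

Brickell, Dhillon, Sra, and Tropp [5] singled out the weighted problem as the most important generalization of metric nearness. They showed that if entries may only decrease, then the nearest metric is found by one APSP computation. They asked for faster algorithms for the general problem, and whether it has the same complexity as testing that a matrix is a metric. Testing was later shown to be subcubic equivalent to APSP [25]. Finding the nearest metric appears much harder, since it is a convex program with $\Theta(n^2)$ variables and $\Theta(n^3)$ constraints.

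Two difficulties meet in the weighted problem. First, weights act as capacities in the dual. Even for dissimilarities in $\{0,1\}$, the dual is a multicommodity flow problem with up to $n^2$ commodities. Second, lengths cannot be rounded. The data may be very nearly metric, and then a small relative perturbation of the entries costs far more than the optimal repair. This paper overcomes both difficulties in essentially the time needed for APSP.

Section 1.1 summarizes the results. Section 2 states them precisely and reduces metric nearness to a covering problem. Section 3 collects two tools. Section 4 develops the central procedure, which we call *path fixing*, and section 5 uses it to solve the covering problem. Section 6 gives the converse reduction. Section 7 discusses variations, open problems, and related work.

**1.1. Contributions of this paper.** For polynomially bounded integer data, we prove that $(1+\varepsilon)$-approximate weighted metric nearness and APSP have the same randomized time exponent (Theorems 2.1 and 2.2). Nothing is assumed about the pattern of the weights or of the missing entries. The output satisfies all triangle inequalities and box constraints exactly.

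APSP now has truly subcubic algorithms [1, 21], and hence so does approximate weighted metric nearness. The methods developed for metric nearness [5, 23, 24, 26] have no comparable guarantee. The published approximation schemes for directed multicommodity flow [6, 19, 20] take at least cubic time on dense graphs with many commodities, even without lengths.

The main new ingredient is Lemma 4.4. For a parameter $b$, it finds about $b$ blocks of at most $n/b$ vertices each. Every relevant nearly shortest path splits into about $b$ pieces, each a single arc or a path within a block. This holds even when the slack in "nearly shortest" is polynomially smaller than the length of the path. About $b$ passes over the blocks then suffice. The recursion therefore makes about $b^2$ calls of size $n/b$, which does not raise an exponent $\gamma\ge2$.

## 2. Problem formulation

A *distance matrix* is a nonnegative $n\times n$ matrix $\mathbf M$ with zero diagonal that satisfies $m_{ij}\le m_{ik}+m_{kj}$ for all $i,j,k$. In the *symmetric* version of a problem, all data are symmetric and $\mathbf M$ must be symmetric too. In the *asymmetric* version neither is required.

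The input consists of nonnegative dissimilarities $\mathbf D$, weights $\mathbf W$, and bounds $\underline{\mathbf M}\le\overline{\mathbf M}$. A missing entry has weight zero. A distance matrix is *admissible* if $\underline{\mathbf M}\le\mathbf M\le\overline{\mathbf M}$. We assume that one exists, which can be tested by running APSP on $\overline{\mathbf M}$. The problem is

$$\text{minimize}\quad\|\mathbf W\odot(\mathbf M-\mathbf D)\|_p\quad\text{over admissible }\mathbf M,\tag{2.1}$$

where $\odot$ is the entrywise product and the norm is the vector $\ell_p$ norm. The problem without bounds is the case $\underline m_{ij}=0$, $\overline m_{ij}=\max\mathbf D$, since truncation at $\max\mathbf D$ preserves the triangle inequalities.

A number is *small* if it is an integer of magnitude $n^{O(1)}$. Throughout, $\gamma\ge2$ is a constant such that APSP with small nonnegative lengths can be solved in time $O(n^\gamma)$. The min-plus product $(\mathbf A\star\mathbf B)_{ij}=\min_k(a_{ik}+b_{kj})$ of matrices with small or infinite entries then takes time $O(n^\gamma)$ as well. By [21], any $\gamma>2.9963432$ is allowed.

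The notation $\tilde O$ hides powers of $\log n$. Randomized algorithms succeed *with high probability*, meaning probability at least $1-n^{-C}$ for any prescribed constant $C$. We always take $0<\varepsilon<1$.

**Theorem 2.1** (metric nearness in APSP time). *Fix $\delta>0$ and a rational $p\ge1$. If all data in (2.1) are small, a randomized algorithm finds an admissible matrix with objective value at most $1+\varepsilon$ times the minimum in time $O(n^{\gamma+\delta}\varepsilon^{-O(1)})$. This holds in both the symmetric and asymmetric versions.*

**Theorem 2.2** (converse). *Fix $p\in[1,\infty)$. APSP with small nonnegative lengths reduces, in randomized time $\tilde O(n^2)$, to $\tilde O(1)$ instances of (2.1) that are solved within a factor $1+\varepsilon$, where $1/\varepsilon=O(\log^2n)$. These instances are symmetric, have small data and no bounds, and have at most $3n$ points.*

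In proving upper bounds we assume $\varepsilon\ge1/n$. Otherwise the stated time suffices to solve the linear programs below by a general method. We also freely replace $\varepsilon$ by a constant multiple.

**2.1. Convex losses.** Theorem 2.1 follows from a more general statement.

**Theorem 2.3** (separable losses). *Fix $\delta>0$. For $i\ne j$, let $\varphi_{ij}$ be a nonnegative convex function on $[\underline m_{ij},\overline m_{ij}]$ with at most $\nu$ linear pieces. Suppose that all endpoints, breakpoints, and slopes are small. Then the minimum $\Phi^*$ of $\Phi(\mathbf M)=\sum\varphi_{ij}(m_{ij})$ over admissible $\mathbf M$ can be attained within a factor $1+\varepsilon$ in randomized time $O(n^{\gamma+\delta}(\nu/\varepsilon)^{O(1)})$, in both versions.*

*Proof of Theorem 2.1.* We first show that a nonzero optimum is at least $1/n$. Suppose an admissible matrix differs from $\mathbf D$ by less than $1/n$ on every entry of positive weight. By integrality, each such $d_{ij}$ lies in its interval. Shrink these intervals to the points $d_{ij}$. For each simple path from $i$ to $j$, the lower bound at $(i,j)$ exceeds the sum of the upper bounds along the path by less than one, and hence not at all. Thus APSP on the new upper bounds gives an admissible matrix of error zero.

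Now interpolate $t^p$ on a grid of multiples of a tiny unit $n^{-O(1)}$, with spacing about $\varepsilon t$ wherever that exceeds the unit. Multiply by $w_{ij}^p$ and round the slopes up to multiples of a second such unit. Substituting $t=|x-d_{ij}|$ gives a convex function with $O(\varepsilon^{-1}\log n)$ pieces that vanishes at $d_{ij}$ and satisfies

$$w_{ij}^p|x-d_{ij}|^p\le\varphi_{ij}(x)\le(1+\varepsilon)^pw_{ij}^p|x-d_{ij}|^p+\varepsilon n^{-p-2}.$$

After both axes are rescaled, Theorem 2.3 applies. If the optimum of (2.1) is zero, then $\Phi^*=0$. Otherwise the additive terms total at most $\varepsilon$ times the $p$th power of the optimum. ∎

**2.2. The covering formulation and its dual.** Let $G=(V,E)$ be a directed multigraph with lengths $\ell_e\ge0$ and integer capacities $c_e\ge1$. Let $\mathcal R$ be a set of *requests*. A request $r$ has distinct endpoints $s_r,t_r$, a target $L_r$, and an integer capacity $c_r\ge1$. The covering problem is

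$$\mathrm{OPT}=\min\{\,c\cdot y:\ y\ge0,\quad y_r+\operatorname{dist}_{\ell+y}(s_r,t_r)\ge L_r\ \text{ for all } r\,\},\tag{2.2}$$

where $y$ is indexed by $E\cup\mathcal R$. In words, we pay to lengthen arcs and to lower targets until all targets are met.

A *flow* $f$ assigns amounts $f_{r,P}\ge0$ to walks $P$ from $s_r$ to $t_r$. Its *load* $g$ records the total amount on each arc, counted with multiplicity, and on each request. Its *congestion* is the largest ratio of load to capacity. Put

$$\operatorname{profit}(f)=\sum_{r,P}f_{r,P}\,(L_r-\ell(P)).$$

Every $y$ feasible in (2.2) satisfies

$$\operatorname{profit}(f)\le y\cdot g.\tag{2.3}$$

**Theorem 2.4** (covering and packing). *Fix $\delta>0$. Suppose $G$ has $n$ vertices, the data $\ell,c,L$ are small, and each ordered pair carries at most $\nu$ arcs and $\nu$ requests, where $\nu$ is small. In randomized time $O(n^{\gamma+\delta}(\nu/\varepsilon)^{O(1)})$ one can find a feasible $y$ of cost at most $(1+\varepsilon)\mathrm{OPT}$, and a flow of congestion at most one and profit at least $(1-\varepsilon)\mathrm{OPT}$. The flow is given implicitly, as in section 3.2.*

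*Proof of Theorem 2.3.* Let $\Gamma_0\ge1$ bound the absolute slopes, and set $\Gamma=\lceil2n^3\Gamma_0/\varepsilon\rceil$. Extend each $\varphi_{ij}$ to the real line with slope $-\Gamma$ to the left of its interval and slope $\Gamma$ to the right. The extension has the form

$$\min\varphi_{ij}+\sum_ec_e(x-\ell_e)_++\sum_rc_r(L_r-x)_+,$$

with $O(\nu)$ terms. Create an arc or a request from $i$ to $j$ for each term, and let $\Phi_0=\sum\min\varphi_{ij}\ge0$.

A distance matrix $\mathbf X$ gives the feasible point $y_e=(x_{ij}-\ell_e)_+$, $y_r=(L_r-x_{ij})_+$, of cost $\Phi(\mathbf X)-\Phi_0$. Conversely, a feasible $y$ gives the distance matrix $\mathbf X=\operatorname{dist}_{\ell+y}$, with $\Phi(\mathbf X)-\Phi_0\le c\cdot y$. Theorem 2.4 therefore yields $\mathbf X$ with $\Phi(\mathbf X)\le(1+\varepsilon)\Phi^*$. In the symmetric version, average $\mathbf X$ with its transpose. This does not increase $\Phi$.

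It remains to restore the bounds. Let $\zeta$ be the largest distance of an entry of $\mathbf X$ from its interval, so that $\Gamma\zeta\le2\Phi^*$. Let $\mathbf M$ be the APSP solution for the lengths $\min\{\overline m_{ij},x_{ij}+n\zeta\}$. Each length is at least $x_{ij}-\zeta$, so $|m_{ij}-x_{ij}|\le n\zeta$. Clearly $\mathbf M\le\overline{\mathbf M}$.

Consider a simple path from $i$ to $j$. If every arc has length equal to its upper bound, the path has length at least $\underline m_{ij}$, because an admissible matrix exists. Otherwise its length is at least $x_{ij}+n\zeta-(n-2)\zeta\ge\underline m_{ij}$. So $\mathbf M$ is admissible. Comparing $m_{ij}$ with the point of its interval nearest to $x_{ij}$ gives

$$\Phi(\mathbf M)\le\Phi(\mathbf X)+n^3\Gamma_0\zeta\le(1+2\varepsilon)\Phi^*.\qquad∎$$

## 3. Two tools

Sections 3–5 prove Theorem 2.4. The algorithm has polynomially many randomized steps. Each uses fresh randomness and succeeds with high probability, and we assume that all succeed. Lengths and capacities become small integers after a common rescaling, as we check at the end of section 5.

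**3.1. Circulations.** We use the following known result.

**Lemma 3.1** (minimum cost circulation [4, 7]). *In a graph with $m$ arcs and small capacities and costs, a minimum cost circulation can be found in time $\tilde O(m^{1+o(1)})$, together with integers $y_e\ge0$ such that*

1. *every directed cycle has nonnegative cost after $y$ is added to the costs;*
2. *$y_e=0$ on every unsaturated arc;*
3. *the sum of capacity times $y_e$ over all arcs is minus the minimum cost.*

Here $y$ is an optimal dual solution. It is the negative part of the reduced costs, for potentials obtained by one shortest path computation in the residual graph [16].

**3.2. Implicit routings.** A *routing* for a set of pairs gives each pair $(s,t)$ a probability distribution on walks from $s$ to $t$. Together with amounts $x_{st}\ge0$, it defines a flow. To *evaluate* a routing with accuracy $\xi$ means to compute, from given amounts, a vector $\tilde g$ with $g\le\tilde g\le(1+\xi)g$, where $g$ is the load of this flow. Our routings are too large to list, and we only ever evaluate them. They are built from two basic kinds.

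The first kind comes from a single-commodity flow on $m$ arcs. Dynamic trees [22] decompose the flow into $O(m)$ paths and cycles in time $\tilde O(m)$, reporting the endpoints and amount of each path. A pair chooses among its paths in proportion to their amounts. To evaluate this routing, repeat the decomposition with a second counter on each arc, and add the new amount of each path when that path is found. This takes time $\tilde O(m)$.

The second kind is the *product routing* of nonnegative matrices $K_1,\dots,K_h$. The pair $(s,t)$ chooses a sequence $s=v_0,\dots,v_h=t$ with probability proportional to $\prod_iK_i(v_{i-1},v_i)$. Put $Q(s,t)=x_{st}/(K_1\cdots K_h)(s,t)$, or zero if $x_{st}=0$. The total amount whose $i$th step goes from $u$ to $v$ is

$$K_i(u,v)\,\big[(K_1\cdots K_{i-1})^TQ\,(K_{i+1}\cdots K_h)^T\big](u,v).\tag{3.1}$$

All these values are obtained from $O(h)$ matrix products, each computed with accuracy $\xi/O(h)$.

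The entries may range over $2^{\pm n^{O(1)}}$, so we store them in floating point. No cancellation occurs, since only nonnegative numbers are added, also in the lazily updated counters of the dynamic trees. The products are computed with Cohen's estimator [9].

**Lemma 3.2** (approximate products). *For $n^{\Omega(1)}\le N\le O(n)$ and $\xi\ge n^{-O(1)}$, the product of two such $N\times N$ matrices can be computed with entrywise relative error $\xi$ in randomized time $\tilde O(N^\gamma\xi^{-2})$.*

*Proof.* Let $E_1,\dots,E_N$ be independent standard exponential variables. Then $\min_kE_k/(a_{ik}b_{kj})$ is exponential with mean $1/(\mathbf{AB})_{ij}$. Take logarithms and round them to multiples of $\xi/20$. One min-plus product now gives all these minima within a factor $1\pm\xi/4$. Averaging $O(\xi^{-2}\log n)$ independent samples estimates every mean closely enough. Zero entries of $\mathbf{AB}$ appear as infinite minima. ∎

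We combine routings by mixing them, concatenating them, and replacing the steps of a product routing by walks from other routings. A combination is evaluated from the top down: find the total amounts passed to each constituent, and then evaluate that constituent once. The nesting depth will be constant, so the accuracy deteriorates only by a constant factor.

## 4. Path fixing

The basic step tries to increase the distances of many pairs by a given amount. Whenever it does not do so for a pair, it routes that pair along nearly shortest walks. The resulting flow certifies that fixing those pairs would be expensive.

An instance of *path fixing* consists of $(G,\ell,c)$, a power of two $\sigma$, and positive amounts $q_{st}$ on some pairs $s\ne t$ at finite distance. Powers of two may have negative exponents. Write $F=\sum q_{st}$. The *excess* of a walk $P$ from $s$ to $t$ is $\ell(P)-\operatorname{dist}_\ell(s,t)\ge0$. The excess of a flow is the sum of amount times excess over its walks.

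A *solution of quality $\kappa$* consists of increments $y\ge0$ on the arcs, a set of *served* pairs, and a routing for the served pairs, such that

- **(a)** the flow that routes $q_{st}$ for each served pair has congestion at most $\kappa$;
- **(b)** this flow has excess at most $\kappa\sigma F$;
- **(c)** $c\cdot y\le\kappa\sigma F$;
- **(d)** every unserved pair has $\operatorname{dist}_{\ell+y}(s,t)\ge\operatorname{dist}_\ell(s,t)+\sigma$.

Fix an integer $k$ and put $b=\lceil n^{1/k}\rceil$. An instance has *level* $d$ if $G$ has at most $b^d$ vertices. Exponents written $O(1)$ in powers of $b$ do not depend on $k$.

**Theorem 4.1** (path fixing). *Suppose $G$ has at most $\nu$ parallel arcs per pair, and the data are dyadic rationals of $O(\log n)$ bits. Then an instance of level $k$ can be solved with quality $\tilde O(b)$ in randomized time $O(n^\gamma b^{O(1)}\nu^2)$. The routing can be evaluated with accuracy $\xi\ge n^{-O(1)}$ in $\xi^{-2}$ times this bound.*

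**4.1. Separating or connecting a set.** The first lemma adapts the cut-matching game of Khandekar, Rao, and Vazirani [17], in its directed form [18], to lengths. Let $T=\Theta(\log^2n)$ be a sufficiently large power of two, with $T\ge8$.

**Lemma 4.2.** *Let $S\subseteq V$ with $|S|\ge2$, and let $a,\rho,\eta>0$. With $2T$ circulation computations one finds either*

1. *increments $y\ge0$ with $c\cdot y\le a\rho|S|$, and sets $A,A'\subseteq S$ of size at least $\eta|S|$, such that $\operatorname{dist}_{\ell+y}(A,A')\ge\rho$; or*
2. *a set $U\subseteq S$ with $|S\setminus U|\le20T\eta|S|$, and a routing for $U\times U$ by walks of $\ell$-length at most $2T\rho$. This routing has congestion at most $5T$ for any amounts whose row and column sums are at most $a$.*

*Proof.* We play $T$ rounds and maintain a doubly stochastic matrix $\bar Y$ indexed by $S$, initially the identity. It is stored as a product of factors. Let $p_v$ be row $v$ of $\bar Y$ minus the uniform vector, so that $\sum_vp_v=0$.

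*A round.* Draw a vector $\omega$ of independent random signs and compute $x_v=\langle p_v,\omega\rangle$. Let $S^-$ and $S^+$ consist of the $\lfloor|S|/2\rfloor$ vertices with the smallest and largest values. Add a vertex $o$ to $G$, with arcs of cost $-\rho$ from $o$ to $S^-$ and arcs of cost zero from $S^+$ to $o$, all of capacity $a$. Apply Lemma 3.1, with costs $\ell$ on $G$. The minimum cost is at least $-a\rho|S|$.

Suppose less than $a(|S^-|-\eta|S|)$ flows through $o$. Let $A\subseteq S^-$ and $A'\subseteq S^+$ be the vertices whose new arcs are unsaturated. Both sets have more than $\eta|S|$ elements, and Lemma 3.1 gives outcome 1.

Otherwise decompose the circulation and discard the cycles that avoid $o$. By optimality, every remaining path from $S^-$ to $S^+$ has length at most $\rho$. Now do the same with $S^-$ and $S^+$ interchanged.

If round $i$ does not give outcome 1, let $a\Pi_i(u,v)$ be the amount sent from $u$ to $v$. If $|S|$ is odd, put $\Pi_i(v,v)=1$ at the median vertex. By adding total mass at most $2\eta|S|$ between $S^-$ and $S^+$, complete $\Pi_i$ to a doubly stochastic matrix $\bar\Pi_i$. Set $K_i=(I+\Pi_i)/2$ and $\bar K_i=(I+\bar\Pi_i)/2$, and replace $\bar Y$ by $\bar K_i\bar Y$.

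*Mixing.* Let $\Psi=\sum_v\|p_v\|^2$. By convexity and the parallelogram law, a round decreases $\Psi$ by at least $\frac14\sum_{u,v}\bar\Pi_i(u,v)\|p_u-p_v\|^2$. If $\mu$ is a median of the $x_v$, then

$$\sum_{u,v}\bar\Pi_i(u,v)(x_u-x_v)^2\ge2\sum_v(x_v-\mu)^2\ge2\sum_vx_v^2.$$

The variable $\sum_vx_v^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. So it is at least $\Psi/2$ with probability at least $1/12$. By Hoeffding's inequality, with probability at least $23/24$ we have $(x_u-x_v)^2\le O(\log n)\|p_u-p_v\|^2$ for all $u,v$. Each round therefore removes a fraction $\Omega(1/\log n)$ of $\Psi$ with probability at least $1/24$. After $T$ rounds, with high probability, $\Psi\le(10|S|)^{-2}$. All entries of $\bar Y$ then lie in $[0.9/|S|,\,1.1/|S|]$.

*The routing.* Let $Y=K_T\cdots K_1\le\bar Y$. By telescoping, the entries of $\bar Y-Y$ sum to at most $T\eta|S|$. Let $U$ consist of the vertices whose row sum and column sum in $\bar Y-Y$ are both at most $0.1$. Then $|S\setminus U|\le20T\eta|S|$, and for $u,u'\in U$,

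$$Y^2(u,u')\ge\frac{0.9-0.11-0.11}{|S|}\ge\frac1{2|S|}.$$

Use the product routing of $K_T,\dots,K_1,K_T,\dots,K_1$. Replace a step of $K_i$ between distinct vertices by a corresponding path from round $i$, and ignore stationary steps. Every walk has length at most $2T\rho$.

Take amounts with row and column sums at most $a$, and let $Q$ be as in (3.1). All entries of $QY^T$ and $Y^TQ$ are at most $2|S|\cdot a\cdot1.1/|S|=2.2a$. The other factors in (3.1) are doubly substochastic. Hence each of the two occurrences of $K_i$ sends at most $2.2aK_i(u,v)=1.1a\Pi_i(u,v)$ from $u$ to $v\ne u$. Each round has two flows of congestion at most one, so the total congestion is at most $4.4T$. ∎

**4.2. Hubs.** A set as in outcome 2 behaves like a single vertex, provided its walks are short compared with $\sigma$. One circulation then handles all pairs that pass through it.

**Lemma 4.3.** *Suppose $U$ and its routing are as in outcome 2, with $2T\rho\le\sigma$ and $a\ge4F/|U|$. One circulation computation gives increments $y$ with $c\cdot y\le2\sigma F$, a set $U^\circ\subseteq U$ with $|U^\circ|\ge|U|/2$, and a set of served pairs with a routing. Their flow has congestion at most $5T+2$ and excess at most $2\sigma F$. For an unserved pair $(s,t)$, every path from $s$ to $t$ that meets $U^\circ$ has $(\ell+y)$-length at least $\operatorname{dist}_\ell(s,t)+\sigma$.*

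*Proof.* Take two copies $G_1,G_2$ of $G$ and a new vertex $o$. For $u\in U$, add arcs $u_1\to o$ and $o\to u_2$ of capacity $a$ and cost zero. For each pair, add a return arc $t_2\to s_1$ of capacity $q_{st}$ and cost $-(\operatorname{dist}_\ell(s,t)+\sigma)$. Apply Lemma 3.1, and let $y_e$ be the sum of the dual values on the two copies of $e$.

A simple cycle that does not lie in one copy consists of one return arc, a path from $s$ to some $u\in U$, two arcs through $o$, and a path from some $u'\in U$ to $t$. Since $\operatorname{dist}_\ell(u,u')\le\sigma$, its cost is at least $-2\sigma$. Thus $c\cdot y\le2\sigma F$.

At most $F$ flows through $o$, so at most $|U|/4$ arcs into $o$ and $|U|/4$ arcs out of $o$ are saturated. Let $U^\circ$ consist of the vertices of $U$ with neither arc saturated. Serve the pairs whose return arcs are saturated. The last assertion of the lemma follows from parts 1 and 2 of Lemma 3.1.

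To route $(s,t)$, choose a flow path out of $s_1$ in $G_1$ and, independently, a flow path into $t_2$ in $G_2$, both in proportion to their amounts. Join them by the routing on $U\times U$.

Suppose each pair sends the amount $q'_{st}$ carried by its return arc. The amounts induced on $U\times U$ have row and column sums at most $a$, so the congestion is at most $5T+2$. The circulation has nonpositive cost, so the paths in the two copies have total length at most $\sum q'_{st}(\operatorname{dist}_\ell(s,t)+\sigma)$. The joining walks add at most $\sigma F$. The excess is therefore at most $2\sigma F$. Dropping the unserved pairs increases neither congestion nor excess. ∎

**4.3. Decomposition into blocks.** Call a simple path $P$ from $s$ to $t$ *critical for $y$* if

$$(\ell+y)(P)<\operatorname{dist}_\ell(s,t)+\sigma.$$

By the triangle inequality, every subpath of a critical path is critical. So a critical path, however long it is, travels only a short way between its first and last visits to a set of small diameter. This observation makes the contributions of different length scales add instead of multiply.

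**Lemma 4.4** (blocks). *For an instance of level $d\ge1$, one can use $\tilde O(b)$ circulation and single-source shortest path computations to find*

1. *increments $y^0$ and served pairs with a routing, satisfying (a)–(c) with $\kappa=\tilde O(b)$;*
2. *$\tilde O(b)$ induced subgraphs of $G$, each with at most $b^{d-1}$ vertices.*

*Every path that joins an unserved pair and is critical for $y^0$ is a concatenation of at most $h=\tilde O(b)$ pieces, each a single arc or a path in one of the subgraphs.*

*Proof.* Choose $J=O(\log n)$ with $J\ge2$ so that $2^J\sigma$ exceeds every finite distance by at least $\sigma$. Put

$$\eta=\frac1{20TJ},\qquad H=J+\lceil\eta^{-1}\ln|V|\rceil+1.$$

We build a tree with nodes $(S,j)$, where $S\subseteq V$ and $2\le j\le J$. The root is $(V,J)$. A node is a leaf if $|S|\le b^{d-1}$, and the required subgraphs are those induced by the leaves.

At any other node, set $\Delta=2^j\sigma$ and $\rho=\Delta/(8T)$. Let $a$ be the largest power of two with $a\rho|S|\le\sigma F$. Apply Lemma 4.2 in the whole graph $G$. There are three cases.

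*Split.* In outcome 1, the increments $y$ cost at most $\sigma F$. Define $\phi(v)=\min\{\rho,\operatorname{dist}_{\ell+y}(A,v)\}$. Divide $(0,\rho)$ into $H$ equal open intervals, and choose one, $(\theta,\theta+\rho/H)$, that contains $\phi(v)$ for at most $|S|/H$ vertices of $S$. The children are $(S_1,j)$ and $(S_2,j)$, where

$$S_1=\{v\in S:\phi(v)<\theta+\rho/H\},\qquad S_2=\{v\in S:\phi(v)>\theta\}.$$

Then $S_1$ misses $A'$, $S_2$ misses $A$, and $|S_1|+|S_2|\le(1+1/H)|S|$.

*Descent.* In outcome 2 with $j>2$, the children are $(S,j-1)$ and $(S\setminus U,j)$. Here $|S\setminus U|\le|S|/J$.

*Hub.* In outcome 2 with $j=2$, we have $2T\rho=\sigma$, $|U|\ge|S|/2$, and $a>TF/|S|\ge4F/|U|$. Apply Lemma 4.3. The only child is $(S\setminus U^\circ,2)$.

Let $y^0$ be the sum of all increments found at splits and hubs. A pair is served if some hub serves it, and it uses the routing of the first such hub.

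*Size of the tree.* In passing to a child, either $j$ decreases or $|S|$ is multiplied by at most $1-\eta$. So the depth is at most $H$. Give the node $(S,j)$ weight $j|S|$. A split multiplies the total weight by at most $1+1/H$. A hub does not increase it, and neither does a descent, since $(j-1)|S|+j|S|/J\le j|S|$. Each layer thus has weight at most $3Jb^d$ and contains at most $3Jb$ internal nodes. The tree has $\tilde O(b)$ nodes, and summing over them proves statements 1 and 2.

*Cutting a path.* Let $P$ join an unserved pair and be critical for $y^0$. Measure lengths by $\ell+y^0$. We assign to each node $(S,j)$ a family of vertex-disjoint subpaths of $P$, called *runs*, with all vertices in $S$ and total length at most $\Delta=2^j\sigma$. The root receives $P$. The vertices in the runs of a node are partitioned among the runs of its children, as follows.

At a hub, $P$ avoids $U^\circ$ by Lemma 4.3. All runs pass to the child.

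At a descent, let $P'$ be the part of $P$ from its first to its last vertex in $U$; it may be empty. Distances within $U$ under $\ell$ are at most $2T\rho=\Delta/4$. Since $P'$ is critical, its length is less than $\Delta/4+\sigma\le\Delta/2$. Give the parts of the runs inside $P'$ to $(S,j-1)$ and the other parts to $(S\setminus U,j)$. Each child has at most one more run than its parent.

At a split, traverse each run in one of two states. Begin in the low state if the first vertex has $\phi\le\theta$, and in the high state otherwise. Change to high at a vertex with $\phi\ge\theta+\rho/H$, and to low at a vertex with $\phi\le\theta$. Maximal low stretches go to $S_1$ and maximal high stretches to $S_2$.

Along an arc, $\phi$ rises by at most the length of the arc. So a low stretch followed by a high one has length at least $\rho/H$, counting the arc that leaves it. There are therefore at most $\Delta H/\rho=8TH$ changes from low to high in all the runs together. Each child has at most $8TH$ more runs than its parent.

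Every leaf thus receives at most $1+8TH^2=\tilde O(1)$ runs. The runs at the leaves partition the vertices of $P$, and consecutive runs are joined by single arcs. ∎

**4.4. The recursion.** We now prove Theorem 4.1 by induction on the level. Level zero has no pairs. A graph consisting of one arc $e$ is solved with quality one: serve its pair if the amount is at most $c_e$, and otherwise set $y_e=\sigma$.

Suppose level $d-1$ can be solved with quality $\kappa\ge1$, and consider an instance of level $d$ with $m$ arcs. Apply Lemma 4.4 and round $h$ up to a power of two. A *block* is one of the resulting subgraphs or a single arc of $G$. Write $\operatorname{dist}^B$ for distance within the block $B$. We maintain increments $y\ge y^0$ that only grow.

**Links and chains.** A *link* is a tuple $\lambda=(B,u,v,\tau)$, where $u\ne v$ are at finite distance in $B$ and the *width* $\tau$ belongs to $\{\sigma/h,2\sigma/h,4\sigma/h,\dots,\sigma\}$. The link is *open* if

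$$\operatorname{dist}^B_{\ell+y}(u,v)<\operatorname{dist}^B_\ell(u,v)+\tau.$$

Openness is tested by APSP in $B$. A closed link never reopens.

A *chain* $C$ from $s$ to $t$ is a sequence of $h$ steps, each of which follows a link or stays in place. Its *slack* is

$$\operatorname{sl}(C)=\sum_{(B,u,v,\tau)\in C}\big(\operatorname{dist}^B_\ell(u,v)+\tau\big)-\operatorname{dist}_\ell(s,t).$$

The slack is at least the sum of the widths. Let $N$ be the number of links and put $\beta=\lceil h\log_2(N+1)\rceil=\tilde O(b)$. At most $2^\beta$ chains start at any vertex. Define

$$Z_{st}=\sum_C2^{-\beta\operatorname{sl}(C)/\sigma}\le2^\beta,$$

where the sum is over chains from $s$ to $t$ that use only open links. Normalizing the terms gives the *chain distribution* of $(s,t)$. It is a product routing with $h$ equal factors. The factor has ones on the diagonal, and each open link from $u$ to $v$ contributes $2^{-\beta(\operatorname{dist}^B_\ell(u,v)+\tau)/\sigma}$ to entry $(u,v)$.

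**Lemma 4.5.** *If a pair $(s,t)$ not served in Lemma 4.4 has a path critical for $y$, then $Z_{st}\ge2^{-3\beta}$. If $Z_{st}\ge2^{-4\beta}$, then the chain distribution has expected slack at most $5\sigma$.*

*Proof.* A path critical for $y$ is critical for $y^0$, so it splits into at most $h$ pieces $P_i$ in blocks $B_i$. Let $u_i,v_i$ be the endpoints of $P_i$, and put $e_i=(\ell+y)(P_i)-\operatorname{dist}^{B_i}_\ell(u_i,v_i)\ge0$. Then

$$\sum_ie_i+\Big(\sum_i\operatorname{dist}^{B_i}_\ell(u_i,v_i)-\operatorname{dist}_\ell(s,t)\Big)<\sigma,$$

and the bracket is nonnegative. Let $\tau_i$ be the least width exceeding $e_i$. The links $(B_i,u_i,v_i,\tau_i)$ are open, and $\tau_i\le2e_i+\sigma/h$. They form a chain of slack less than $3\sigma$.

For the second claim, the binary entropy of the chain distribution is at most $\beta$ and equals $(\beta/\sigma)\,\mathbb E\operatorname{sl}(C)+\log_2Z_{st}$. ∎

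**Rounds.** There are $R=10\beta$ rounds. In each round, every *live* pair offers the amount $q_{st}/R$ according to its chain distribution. Let $x_\lambda$ be the total amount offered to the link $\lambda$. Estimate it from above within a factor two, and round the estimate up to a positive multiple of the largest power of two not exceeding $F/(RN)$. This gives $x'_\lambda>0$ with

$$x_\lambda\le x'_\lambda\le2x_\lambda+F/(RN).$$

To keep the loads of successive recursive calls from piling up, $y$ includes a *toll* $\pi_e=\pi^0_e2^{\lfloor\psi_e\rfloor}$ on each arc. Here $\pi^0_e$ is the largest power of two not exceeding $\sigma F/(mc_e)$, and $\psi_e$ measures the past use of $e$. Algorithm 4.1 gives the whole procedure.

**Algorithm 4.1.** Path fixing at level $d$.

```
PATH_FIX(G, ℓ, c, q, σ)
  Find y⁰, the pairs served by hubs, and the blocks       {Lemma 4.4}
  ψ ← 0;  y ← y⁰ + π⁰;  all other pairs are live
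  for i = 1, ..., R + 1
    Compute estimates with Z_st ≤ Z̃_st ≤ 2 Z_st
    Pairs with Z̃_st < 2^(−3β) cease to be live
    if i = R + 1, leave the loop
    Compute x′ for all open links
    foreach block B and width τ, one after another
      Solve path fixing on B with lengths ℓ + y, scale τ, and
        amounts x′ on the links (B,u,v,τ) that are open now
      Add the returned increments to y
      Estimate the load g of the returned flow: g ≤ g̃ ≤ 2g
      ψ_e ← ψ_e + g̃_e/(2κc_e);  raise the tolls in y accordingly
  return y;  serve the hub pairs and the live pairs
```

*Proof of Theorem 4.1.* Property (d) follows from Lemma 4.5: a pair that ceases to be live has no critical path, and $y$ only grows afterwards.

A live pair has $Z_{st}\ge2^{-4\beta}$. By Lemma 4.5, $\sum_\lambda\tau_\lambda x_\lambda\le5\sigma F/R$ in each round. Writing $F'$ for the total amount in a recursive call, we obtain

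$$\sum_{\text{calls}}\tau F'\le11\sigma F.\tag{4.1}$$

Consider one call. Let $y$ be the increments at its start, and let $f'$ be its flow, with load $g$. The submitted links are open. Hence property (b) of the call gives

$$y\cdot g+\sum_Pf'_P\big(\ell(P)-\operatorname{dist}^B_\ell(u_P,v_P)\big)\le(\kappa+1)\tau F'\le2\kappa\tau F',\tag{4.2}$$

where $u_P,v_P$ are the endpoints of $P$. Both terms on the left are nonnegative.

*Tolls.* Let $\Theta=\sum_ec_e\pi^0_e2^{\psi_e}$, which is initially at most $\sigma F$. A call increases each $\psi_e$ by at most one, and $2^x\le1+x$ on $[0,1]$. Since $\pi\le y$, inequality (4.2) shows that the call increases $\Theta$ by at most

$$\sum_e2\pi_e\frac{\tilde g_e}{2\kappa}\le\frac{2\,\pi\cdot g}\kappa\le4\tau F'.$$

By (4.1), $\Theta\le45\sigma F$ throughout. So the tolls cost at most $45\sigma F$, and $\psi_e\le\log_2(90m)$. The latter bound implies

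$$\sum_{\text{calls}}g_e\le2\kappa c_e\log_2(90m).\tag{4.3}$$

The returned increments cost at most $11\kappa\sigma F$ by (4.1). Thus $c\cdot y\le(\tilde O(b)+11\kappa+45)\sigma F$.

*The routing.* Fix a pair that is live at the end. Let $Z^i$ and $\tilde Z^i$ be its values at the start of iteration $i$. Call round $i$ *good* if $\tilde Z^{i+1}\ge\tilde Z^i/4$. In a good round $Z^{i+1}\ge Z^i/8$, and in any other round $Z^{i+1}<Z^i/2$. The values $Z^i$ are nonincreasing and lie in $[2^{-4\beta},2^\beta]$. Hence at least $5\beta=R/2$ rounds are good.

Route the pair as follows. Choose a good round $i$ uniformly, and draw a chain from the chain distribution at the *end* of that round. Each link of this chain was served in round $i$, since otherwise property (d) of its call would have closed it. Replace each link by a walk from the routing returned by that call.

In a good round, the probability of any chain grows by a factor of at most eight. So the final flow sends at most $16x'_\lambda$ through the routing returned for $\lambda$ in any given round. By (4.3), its congestion is at most $32\kappa\log_2(90m)$.

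The excess of a walk is at most the slack of its chain plus the sum of $\ell(P)-\operatorname{dist}^B_\ell(u_P,v_P)$ over its pieces. By Lemma 4.5, (4.1), and (4.2), the total excess is at most $(5+352\kappa)\sigma F$.

Adding the pairs served by hubs, the qualities of successive levels satisfy

$$\kappa_d\le\tilde O(b)+O(\kappa_{d-1}\log n).$$

Since $k$ is constant, $\kappa_k=\tilde O(b)$.

*Running time.* A call of level $d$ makes $\tilde O(b^2)$ calls of level $d-1$: there are $\tilde O(b)$ rounds, $\tilde O(b)$ subgraphs, and $O(\log n)$ widths. Its own work consists of $b^{O(1)}$ operations of the following kinds: APSP, approximate products, circulations, and passes over the arcs and links. Since $\gamma\ge2$, this work is $O(b^{\gamma d+O(1)}\nu^2)$. The total at level $d$ is

$$\tilde O(b^{2(k-d)})\cdot b^{\gamma d+O(1)}\nu^2=O(n^\gamma b^{O(1)}\nu^2).$$

An evaluation visits every call below it once and obeys the same bound, with an extra factor $\xi^{-2}$. During the construction, each call takes part in at most $k$ evaluations of constant accuracy. ∎

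## 5. From path fixing to metric nearness

Let $\kappa=\tilde O(b)$ be the quality in Theorem 4.1. We first solve (2.2) crudely, and then remove the loss.

**5.1. A crude primal-dual algorithm.** The algorithm reduces the largest violation a little at a time. Every increment it buys is paid for by the profit of a flow.

**Lemma 5.1.** *For $\zeta\ge n^{-O(1)}$, one can use $\tilde O(\kappa)$ calls to path fixing and APSP to find a feasible point $z$ of (2.2) and a flow $f$ of congestion at most $\alpha=\tilde O(\kappa^2)$, such that $c\cdot z\le\operatorname{profit}(f)+\zeta$.*

*Proof.* Start with $z=0$ and $f=0$. The *violation* of $r$ is

$$v_r=L_r-z_r-\operatorname{dist}_{\ell+z}(s_r,t_r).$$

At the start of a phase, let $v=\max_rv_r$. If $v\le\zeta/\sum_rc_r$, add $v_+$ to every $z_r$ and stop. Otherwise let $\sigma$ be the largest power of two not exceeding $v/(8\kappa)$. Call $r$ *active* if $v_r>v-\sigma$. Repeat the following step until no request is active.

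For $\theta=1,\frac12,\frac14,\dots$, solve path fixing with lengths $\ell+z$, scale $\sigma$, and amounts $\theta c_r$ on the active requests. Amounts on the same pair are added, and $F$ denotes their total. Stop at the first $\theta$ for which at least half of $F$ is served. This happens at the latest when $\kappa F<1$. Indeed, (c) then gives $\sum_ey_e<\sigma$, so by (d) every pair is served.

Add the flow of this last call to $f$. A walk for an active request has profit per unit at least $v-\sigma$ minus its excess under $\ell+z$. So the added profit is at least

$$(v-\sigma)F/2-\kappa\sigma F\ge2\kappa\sigma F.$$

If $\theta=1$, add $\sigma$ to $z_r$ for all active $r$. This costs $\sigma F$ and ends the phase. If $\theta<1$, add to $z$ the increments from the call with parameter $2\theta$. They cost at most $2\kappa\sigma F$, and by (d) they deactivate more than half of the active capacity. In both cases the added profit covers the cost.

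A phase has $O(\log n)$ steps and multiplies $v$ by at most $1-1/(16\kappa)$. There are therefore $\tilde O(\kappa)$ steps, each adding congestion at most $\kappa$. ∎

**5.2. Removing the congestion.** Lemma 5.1 loses a factor $\alpha$ in congestion, but it accounts for lengths exactly. We can therefore add prices to the lengths and adjust them by multiplicative weights.

*Proof of Theorem 2.4.* One APSP computation tests whether $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\ge1$ by integrality. Apply Lemma 5.1 with $\zeta=1$, and let $\Lambda$ be the cost of its solution. By (2.3), $\mathrm{OPT}\le\Lambda\le2\alpha\,\mathrm{OPT}$. So the simplex $\mathcal Y=\{y\ge0:c\cdot y\le\Lambda\}$ contains an optimal solution $y^*$.

In iteration $i=1,\dots,I$, choose $y^i\in\mathcal Y$ as described below. Apply Lemma 5.1 with lengths $\ell+y^i$, targets $L_r-y^i_r$, and $\zeta=\varepsilon$. This gives $z^i$ and a flow $f^i$ with load $g^i\le\alpha c$. The point $y^i+z^i$ is feasible for the original problem. With profit measured in the original data,

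$$c\cdot(y^i+z^i)\le\operatorname{profit}(f^i)+y^i\cdot(c-g^i)+\varepsilon.\tag{5.1}$$

The linear losses $y\mapsto y\cdot(c-g^i)$ are bounded by $\alpha\Lambda$ in absolute value on $\mathcal Y$. Choose the $y^i$ by multiplicative weights on the vertices of $\mathcal Y$. The average loss then exceeds that of any fixed point of $\mathcal Y$ by $O(\alpha\Lambda\sqrt{\log n/I})$ [2].

Take $I=O(\alpha^4\varepsilon^{-2}\log n)$, evaluate the loads with accuracy $\varepsilon/O(\alpha^2)$, and round the $y^i$ down to a dyadic grid of spacing $n^{-O(1)}$. With suitable constants, the average regret including these errors is at most $\varepsilon\Lambda/(2\alpha)\le\varepsilon\,\mathrm{OPT}$. Let $\bar f$ be the average flow and $\bar g$ its load. Averaging (5.1) gives, for every $y\in\mathcal Y$,

$$\mathrm{OPT}\le\min_ic\cdot(y^i+z^i)\le\operatorname{profit}(\bar f)+y\cdot(c-\bar g)+2\varepsilon\,\mathrm{OPT}.\tag{5.2}$$

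For $y=y^*$, inequality (2.3) bounds the right side by $(1+2\varepsilon)\mathrm{OPT}$. We return the cheapest $y^i+z^i$.

Let $\chi$ be the larger of one and the congestion of $\bar f$. Some vertex $y$ of $\mathcal Y$ has $y\cdot(c-\bar g)=-\Lambda(\chi-1)$. So (5.2) gives

$$\operatorname{profit}(\bar f)\ge(1-2\varepsilon)\mathrm{OPT}+\Lambda(\chi-1)\ge(1-2\varepsilon)\chi\,\mathrm{OPT}.$$

Dividing $\bar f$ by an upper estimate of $\chi$ of accuracy $\varepsilon$ gives the required flow.

The total time is $O(n^\gamma(b\nu/\varepsilon)^{O(1)})$. The exponent of $b$ does not depend on $k$, so a large enough constant $k$ gives the stated bound. ∎

*Sizes of the numbers.* In Lemma 5.1, $\sigma$ and $\theta$ are powers of two in the range $n^{\pm O(1)}$. From one level of the recursion to the next, $\sigma$ and $F$ change by factors $n^{O(1)}$, and there are only $k$ levels. So $\rho$, $a$, the initial tolls, and the rounding units for amounts are also powers of two in such a range.

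The dual values in Lemma 3.1 lie on the same grid as the costs. Hence all lengths lie on one dyadic grid of spacing $n^{-O(1)}$. They are polynomially bounded by (c), since $c_e\ge1$. Every APSP and circulation computation therefore has small data after rescaling. Matrices at level $d$ are padded to order $b^d\ge n^{1/k}$, so their entries are also polynomially bounded in their own order.

## 6. APSP from metric nearness

An approximately nearest metric need not reveal any particular distance. We show that it reveals many short paths, which can be checked, and that repetition finds the rest.

*Proof of Theorem 2.2.* By repeated squaring, it suffices to compute $\mathbf A\star\mathbf B$ for matrices with entries in $\{0,\dots,N\}$, where $N$ is small. Infinite entries are replaced by large ones. Recursively compute the product of $\lfloor\mathbf A/2\rfloor$ and $\lfloor\mathbf B/2\rfloor$, double it, and add two. This gives $\mathbf C$ with

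$$\mathbf A\star\mathbf B\le\mathbf C\le\mathbf A\star\mathbf B+2.$$

A *witness* for $(i,j)$ is an index $k$ with $a_{ik}+b_{kj}<c_{ij}$. Let $\mathcal T$ be the set of pairs that have a witness. Whenever we find one, we lower $c_{ij}$ to $a_{ik}+b_{kj}$. The goal is to make $\mathcal T$ empty.

*One query.* Let $K$ be a nonempty set of middle indices, and put $L=2N+3$. Take a point for each row, each column, and each member of $K$. Set

$$d(i,k)=L+a_{ik},\qquad d(k,j)=L+b_{kj},\qquad d(i,j)=2L+c_{ij}.$$

Entries of the first two kinds have a large weight $w=n^{O(1)}$. Those of the third kind have weight one, and all others are missing. We count each unordered pair once. Put

$$v_{ij}=\Big(c_{ij}-\min_{k\in K}(a_{ik}+b_{kj})\Big)_+\in\{0,1,2\}.$$

The shortest path metric of the specified entries preserves those of the first two kinds and lowers $d(i,j)$ by exactly $v_{ij}$. So the $p$th power of the optimum is at most $\sum v_{ij}^p\le2^p|\mathcal T|$.

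A $(1+\varepsilon)$-approximate solution moves each heavily weighted entry by at most $4n^2/w$. It must therefore lower $d(i,j)$ by at least $v_{ij}-8n^2/w$. Report the pairs $(i,j)$ that are lowered by at least $1/2$.

For large $w$, every pair with a witness in $K$ is reported, and these pairs contribute at least $(1-\varepsilon)\sum v_{ij}^p$ to the $p$th power of the error. The other pairs contribute $O(\varepsilon)|\mathcal T|$ in total. So only $O(\varepsilon)|\mathcal T|$ pairs are reported falsely.

*Finding witnesses.* Choose $s$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$, and keep each middle index independently with probability $2^{-s}$. Each pair in $\mathcal T$ retains exactly one witness with probability $\Omega(1/\log n)$.

For each bit position, query the kept indices that have a one in that position; an empty set reports nothing. If a pair retains exactly one witness and is never falsely reported, the answers spell out that witness. All candidate witnesses can be checked in time $\tilde O(n^2)$.

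The expected number of pairs for which a witness is found is at least

$$\big(\Omega(1/\log n)-O(\varepsilon\log n)\big)|\mathcal T|.$$

This is $\Omega(|\mathcal T|/\log n)$ when $\varepsilon$ is a small multiple of $1/\log^2n$. The entries of $\mathbf C-\mathbf A\star\mathbf B$ sum to at most $2|\mathcal T|$, and each success reduces the sum by at least one. After $O(\log^2n)$ repetitions the sum is zero with high probability. The recursion on the entries has depth $O(\log n)$. ∎

## 7. Discussion

For small data, and with a factor $1+\varepsilon$ allowed in the error, the connection with APSP extends from the decrease-only problem to the full weighted problem. Every improvement in the exponent of either problem carries over to the other. The result is asymptotic. Its hidden factors are large, and we make no claim about practical speed.

**7.1. Variations.** The following are special cases, under the same assumptions on the data.

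1. Increase-only metric nearness is obtained by taking $\underline{\mathbf M}=\mathbf D$. Equal bounds freeze an entry, and positive lower bounds keep distinct points apart.
2. Theorem 2.3 permits different charges for increases and decreases, and intervals within which an entry is free to move.
3. With $p=1$ and dissimilarities in $\{0,1\}$, problem (2.1) is the metric relaxation of weighted correlation clustering [26].
4. Theorem 2.4 approximately maximizes revenue minus transport cost in a directed multicommodity network. The error is relative to the net profit, even when revenue and cost nearly cancel.

**7.2. Open problems.** Any multiplicative approximation to metric nearness decides whether the input is a metric. The known reduction from APSP to that test loses in the exponent [25]. For the approximate weighted problem, the question of [5] is now exactly whether this loss is necessary.

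Our algorithm does not compute an exact minimizer within the stated time. A polylogarithmic dependence on $1/\varepsilon$ seems difficult, since high-accuracy multicommodity flow encodes general linear programs [11]. We also leave open a deterministic algorithm, real-valued data, and the order constraints and $\lambda$-triangle inequalities proposed in [5].

**7.3. Related work.** Triangle fixing [5] has been extended to general metric-constrained programs [26] and combined with constraint generation [23]. An augmented Lagrangian method appears in [24]. A separate line of work minimizes the number of changed entries [10, 13]. Fan [12] recently showed that an exact $\ell_1$-nearest metric approximates this number within a constant factor on complete unweighted inputs. The covering and packing view in section 2.2 is known; see [12, section 2], which builds on [13].

For maximum multicommodity flow, Mądry's algorithm takes time $\tilde O(mn\varepsilon^{-2})$ [20]. Chen, Graur, and Sidford [6] take time $m^{1+o(1)}\varepsilon^{-1}$ per commodity and allow convex costs. Kolmogorov [19] gives a short reduction to single-commodity flow, also with linear dependence on the number of commodities. Even with one commodity per source, these bounds are cubic on dense graphs.

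Several ingredients of the proof come from elsewhere. The potential argument in Lemma 4.2 is that of [17, 18]. Splitting a directed graph into overlapping parts, so that all short paths are covered, is used by Haeupler, Jiang, and Saranurak [16]. The approximate topological orders of Bernstein, Probst Gutenberg, and Wulff-Nilsen [3] similarly limit how often a short path moves between parts of a graph. Lemma 4.4 combines these ideas with capacities and with control of the excess at all length scales.

Counting paths to bound the number of rounds goes back to Cohen [8]; see also [15]. Exponential tolls are standard in flow algorithms [14]. Scaling and the isolation of witnesses in section 6 are standard in the study of min-plus products.

## REFERENCES

[1] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.

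[2] S. Arora, E. Hazan, and S. Kale, *The multiplicative weights update method: A meta-algorithm and applications*, Theory Comput., 8 (2012), pp. 121–164.

[3] A. Bernstein, M. Probst Gutenberg, and C. Wulff-Nilsen, *Near-optimal decremental SSSP in dense weighted digraphs*, in Proc. FOCS, 2020.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, in Proc. FOCS, 2023.

[5] J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp, *The metric nearness problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 375–396.

[6] L. Chen, A. Graur, and A. Sidford, *Accelerated approximate optimization of multi-commodity flows on directed graphs*, arXiv:2503.24373, 2025.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. FOCS, 2022.

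[8] E. Cohen, *Approximate max-flow on small depth networks*, SIAM J. Comput., 24 (1995), pp. 579–597.

[9] E. Cohen, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci., 55 (1997), pp. 441–453.

[10] V. Cohen-Addad, C. Fan, E. Lee, and A. de Mesmay, *Fitting metrics and ultrametrics with minimum disagreements*, in Proc. FOCS, 2022.

[11] M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is as hard as linear programming*, in Proc. ICALP, 2022.

[12] C. Fan, *Metric repair and testing via metric nearness*, arXiv:2612.20704, 2026.

[13] C. Fan, A. C. Gilbert, B. Raichel, R. Sonthalia, and G. Van Buskirk, *Generalized metric repair on graphs*, in Proc. SWAT, 2020.

[14] N. Garg and J. Könemann, *Faster and simpler algorithms for multicommodity flow and other fractional packing problems*, SIAM J. Comput., 37 (2007), pp. 630–652.

[15] B. Haeupler, D. E. Hershkowitz, and T. Saranurak, *Maximum length-constrained flows and disjoint paths: Distributed, deterministic, and fast*, in Proc. STOC, 2023.

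[16] B. Haeupler, Y. Jiang, and T. Saranurak, *Deterministic negative-weight shortest paths in nearly linear time via path covers*, arXiv:2511.08551, 2025.

[17] R. Khandekar, S. Rao, and U. Vazirani, *Graph partitioning using single commodity flows*, J. ACM, 56 (2009), article 19.

[18] A. Louis, *Cut-matching games on directed graphs*, arXiv:1010.1047, 2010.

[19] V. Kolmogorov, *Multiplicative weights for mixed block constraints and maximum multicommodity flow*, arXiv:2611.01920, 2026.

[20] A. Mądry, *Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms*, in Proc. STOC, 2010.

[21] B. Saha and C. Ye, *Simple, faster (min,+) matrix multiplication and APSP*, arXiv:2610.20297, 2026.

[22] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983), pp. 362–391.

[23] R. Sonthalia and A. C. Gilbert, *Project and forget: Solving large-scale metric constrained problems*, arXiv:2005.03853, 2020.

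[24] P. Tang, B. Jiang, and C. Wang, *An efficient algorithm for the $\ell_p$ norm based metric nearness problem*, arXiv:2211.01245, 2022.

[25] V. Vassilevska Williams and R. R. Williams, *Subcubic equivalences between path, matrix, and triangle problems*, J. ACM, 65 (2018), article 27.

[26] N. Veldt, D. Gleich, A. Wirth, and J. Saunderson, *A projection method for metric-constrained optimization*, arXiv:1806.01678, 2018.
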